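# Balanced Mixtures of Nearly Disjoint Gaussians Are as Hard to Learn as Continuous LWE

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A mixture of Gaussians is the standard model of data that fall into clusters. Its most favourable case is the one in which the clusters have about the same size and barely touch. Almost every data point then has an unambiguous origin, and a sample of polynomial size determines the whole model. Can the clusters also be found efficiently?

Dasgupta (1999) gave the first guarantee of this kind for $k$ Gaussians in $\mathbb R^n$. He assumed mixing weights of size $\Omega(1/k)$ and a common covariance matrix, and he secured small overlap by keeping the centers far apart. He ended by asking whether the restriction on the covariances could be lifted, so that arbitrary mixtures might be learned. For distant centers much has since been achieved (Arora and Kannan, 2001; Vempala and Wang, 2004; Liu and Li, 2022). Without that assumption, polynomial time is known for constant $k$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010; Bakshi et al., 2022). Chen and Kalavasis (2026) estimate the density to constant accuracy in time $n^{\mathrm{poly}(1/w_{min})}$, where $w_{min}$ is the smallest weight.

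The evidence that exponential time is necessary comes from the "parallel pancakes" of Diakonikolas, Kane, and Stewart (2017). Bruna, Regev, Song, and Tang (2021) and Gupte, Vafa, and Vaikuntanathan (2022) tied these mixtures to lattice problems. But they contain extremely light components, and Buhai and Steurer (2023) showed that this is unavoidable: a well-separated mixture with a common covariance and weights at least $1/\mathrm{poly}(k)$ can be told from a single Gaussian in quasi-polynomial time. Anderson et al. (2024) extended this work to full clustering, and pointed out that the known hard instances leave balanced mixtures largely untouched. The published lower bounds we know of for balanced mixtures are at most quasi-polynomial, and hold only in restricted models such as statistical queries (Diakonikolas et al., 2023, 2025).

This paper shows that when the covariances may differ, balance and small overlap are not enough. We construct mixtures in which every weight is at least $(1-o(1))/k$, and in which the source of a point can be identified with error below any fixed power of $1/k$. No polynomial-time algorithm can distinguish them from a single spherical Gaussian, unless worst-case lattice problems have efficient quantum algorithms. If the continuous LWE problem is subexponentially hard, the time required is $n^{k^{\Omega(1)}}$. Under that assumption, the exponent of Chen and Kalavasis must be polynomial in $1/w_{min}$.

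The proof has three phases. First we build a balanced mixture of degenerate Gaussians in the plane that matches polynomially many moments of the standard Gaussian. Next we show that *any* planar distribution with this many matching moments can be hidden in high dimension using continuous LWE, provided it is heavily diluted with pure Gaussian data. The earlier reductions we know of apply to particular distributions with periodic structure. Finally, we undo the dilution by letting many hidden copies share one small Gaussian component.

## 2 Overview

### 2.1 Background

**Definition** A mixture of $k$ Gaussians is *$\theta$-disjoint* if $\mathbb R^n$ can be partitioned into $k$ cells so that each Gaussian gives its own cell probability at least $1-\theta$.

**Definition** The problem CLWE$(d,\tau)$ is to distinguish two sources of pairs $(x,z)$, where $x\sim N(0,I_d)$. In the *null* source, $z$ is uniform on $[0,1)$ and independent of $x$. In the *planted* source,
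$$z=\sqrt d\,\langle s,x\rangle+\tau e \pmod 1,\qquad e\sim N(0,1).$$
Here $s$ is a secret unit vector, drawn uniformly once and used for all samples. The *advantage* of an algorithm is the difference between its two acceptance probabilities.

**Fact** (Bruna et al., 2021) Suppose $1/\mathrm{poly}(d)\le\tau\le 1/3$. A polynomial-time algorithm with inverse-polynomial advantage on CLWE$(d,\tau)$ yields polynomial-time quantum algorithms that approximate GapSVP and SIVP, on every $d$-dimensional lattice, to within polynomial factors.

In their normalization our parameters are $\gamma=\sqrt{2\pi d}$ and $\beta=\sqrt{2\pi}\,\tau$. We say that CLWE is *hard* if no such algorithm exists for any inverse-polynomial $\tau$. It is *subexponentially hard* if, for each such $\tau$, there is an $\epsilon>0$ for which no algorithm achieves advantage $2^{-d^\epsilon}$ in time $2^{d^\epsilon}$.

### 2.2 The problem of light components

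Conditioning a planted sample on $z$ confines $x$ to a stack of thin, evenly spaced layers orthogonal to $s$. This is a mixture of Gaussians whose weights follow a bell curve. Could we simply delete the light layers? The data would then end abruptly in direction $s$, about $\sqrt{\log k}$ standard deviations from the origin, and moments of order $\log k$ would reveal the missing tail.

A balanced hard instance must therefore build the remote tails of a Gaussian out of heavy components, without letting those components overlap. Such a mixture has no reason to be periodic, whereas CLWE supplies only periodic structure. We take up these two obstacles in turn.

### 2.3 Covering the tails

On the line, the Gaussian $N(b\rho,1-\rho^2)$ has its center within distance $b$ of the origin. Yet at the point $b/\rho$ its density exceeds the standard one by a factor of at least $e^{b^2/2}$. With $b$ of order $\sqrt{\log k}$, a component of weight $1/\mathrm{poly}(k)$ can thus supply a remote stretch of the tail, and by varying $\rho$ we can supply all of it.

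These Gaussians overlap heavily. So we move to the plane, and put each of them on its own line through the origin. The central disc is filled with point masses.

### 2.4 Planting one point at a time

CLWE lets us confine a hidden planar variable to any sufficiently fine square lattice. Pin such a lattice at a point $a$, then rotate and dilate it at random about $a$. The point $a$ stays sharp, while all the other lattice points blur into a smooth background. What remains is the Gaussian density, plus a small atom at $a$, minus a smooth dent around $a$.

Now draw $a$ from a suitable reweighting of the target distribution $A$. The atoms add up to a small multiple of $A$. The dents are smooth, so their sum is essentially determined by the low moments of $A$. If those moments are Gaussian, the dents add up to a small multiple of the Gaussian itself.

### 2.5 The construction

Let $n=2d$, and regard points of $\mathbb R^n$ as $d\times2$ matrices. Write $\phi$ for the standard Gaussian on $\mathbb R^2$ and also for its density. Put $\bar\tau=\sqrt{1-\tau^2}$.

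**Definition** For a unit vector $s\in\mathbb R^d$ and a distribution $A$ on $\mathbb R^2$, let $P_s[A]$ be the law of
$$X=s(\bar\tau y+\tau y')^T+(I_d-ss^T)G,$$
where $y\sim A$, $y'\sim\phi$ and $G\sim N(0,I_n)$ are independent.

This operation turns Gaussians, including degenerate ones, into nondegenerate Gaussians. Also $P_s[\phi]=N(0,I_n)$. The hard mixture is made as follows.

1. Compute the planar mixture $A$ of Lemma 4, matching $m=d^6$ moments. Let $K$ be its number of components.
2. Draw $J=d^6$ independent uniform unit vectors $s_1,\dots,s_J\in\mathbb R^d$.
3. Form the mixture, with $k=JK+1$ components,
$$P=\frac1d\,N(0,I_n)+\Big(1-\frac1d\Big)\frac1J\sum_{j=1}^J P_{s_j}[A].$$

### 2.6 The main results

**Theorem 1** Fix $\alpha\ge1$ and set $\tau=k^{-2\alpha-12}$. The mixture $P$ has $k=d^{\Theta(1)}$ components in dimension $n=2d$, and with probability $1-e^{-\Omega(d)}$:

(a) every weight is at least $(1-2/d)/k$;

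(b) it is $k^{-\alpha}$-disjoint;

(c) every center has norm $O(\sqrt{\log k})$, and every covariance has $n-2$ eigenvalues equal to one and two eigenvalues in $[\tau^2,1]$.

If an algorithm distinguishes samples of $P$ from samples of $N(0,I_n)$ in time $T$ with advantage $\epsilon$, then CLWE$(d,\tau)$ can be solved in time $T\cdot\mathrm{poly}(d)$ with advantage at least $\epsilon/d^6-Te^{-\Omega(d)}$.

**Corollary** Suppose CLWE is hard, and fix $\alpha\geq 1$. For mixtures satisfying (a)–(c), no $\mathrm{poly}(n,k)$-time algorithm does any of the following with probability $2/3$:

(i) output an efficiently computable density within total variation distance $1/3$ of the mixture;

(ii) estimate all the centers within Euclidean distance $k^{-2}$;

(iii) output an efficiently computable rule that classifies fresh points, up to relabelling, with error at most a certain absolute constant $\epsilon_1>0$.

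If CLWE is subexponentially hard, each of these tasks requires time $n^{k^{\Omega(1)}}$.

The reduction rests on the following general statement.

**Theorem 2** Let $A$ be any distribution on $\mathbb R^2$ whose moments of degree at most $d^6$ equal those of $\phi$. Let $0\le\eta\le d^{-5}$ and $0<\tau\le1/3$. There is a procedure, running in time $\mathrm{poly}(d)/\tau$ and using one draw from the reweighting $A'$ of $A$ defined in Section 4.3, with the following property. Up to total variation error $e^{-\Omega(d)}$, it converts planted CLWE$(d,\tau)$ samples with secret $s$ into a sample of
$$(1-\eta)N(0,I_n)+\eta P_s[A],$$
and converts null samples into a sample of $N(0,I_n)$.

The covariances in Theorem 1 have nearly the same trace. By appending polynomially many independent standard Gaussian coordinates, we can also bring their eccentricity below $n^{0.01}$. Thus Dasgupta's conditions on weights, traces and eccentricity all hold. The condition that fails is the large Euclidean distance between centers, and the theorem says that small overlap cannot take its place.

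## 3 A balanced mixture in the plane

### 3.1 Notation

Throughout the paper, $d$ and $m$ exceed a sufficiently large absolute constant. This section uses the following symbols.

| Symbol | Meaning |
|---|---|
| $b$ | $\lceil24\sqrt{\ln m}\,\rceil$ |
| $Z$ | a standard normal variable |
| $f$ | an even polynomial of degree at most $m$ |
| $I(f)$ | $\int_0^\infty f(t)\,te^{-t^2/2}dt$, the mean of $f(\lVert y\rVert)$ under $\phi$ |
| $v(x,\rho)$ | $\mathbf E f(x\rho+\sqrt{1-\rho^2}\,Z)$ |
| $u(\rho)$ | $v(b,\rho)$ |
| $F_0,\ F$ | the maxima of $\lvert f\rvert$ on $[0,b/2]$ and on $[0,b]$ |
| $U$ | the maximum of $\lvert u\rvert$ on $[0,1]$ |
| $V$ | $\max(F,U)$ |

Expand $f=\sum_{j\text{ even}}f_jHe_j$ in monic Hermite polynomials. Then $v(x,\rho)=\sum_jf_jHe_j(x)\rho^j$, which is an even polynomial in each variable.

We will repeatedly use Markov's inequality for polynomials: if a polynomial of degree at most $m$ is bounded by $M$ on $[-r,r]$, then its derivative is bounded there by $m^2M/r$.

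### 3.2 A positivity inequality

We want to write the functional $I$ as a combination of the values $f(t)$, $0\le t\le b$, and $u(\rho)$, $0\le\rho\le1$, with weights that are positive and not too small. We start with an identity that has one negative term.

**Definition** $\Psi(t)=t\int_0^te^{r^2/2}dr-e^{t^2/2}$, and $p(t)=t-b\,\Psi(t)/\Psi(b)$.

Direct differentiation gives $\Psi'(0)=0$ and $\Psi''=t\Psi'-\Psi=e^{t^2/2}$. By l'Hôpital's rule, $\Psi(t)\sim e^{t^2/2}/t^2$ as $t\to\infty$.

**Lemma 1** (An identity for the tail) We have $p(t)\ge\frac12\min(t,b-t)$ on $[0,b]$, and $I(f)=S+R/\Psi(b)$, where
$$S=\int_0^bp(t)f(t)e^{-t^2/2}dt,\qquad R=\int_0^1\frac{u(\rho)-u(0)}{\rho^2}\,d\rho-u(0).$$

*Proof.* The function $p$ is concave, with $p(0)>0$, $p(b/2)\ge b/4$ and $p(b)=0$. This gives the first claim.

Let $\mathcal L=\partial_t^2-t\partial_t$, so that $\mathcal LHe_j=-jHe_j$. Put $h=\sum_{j\text{ even}}f_jHe_j/(j-1)$. Then $h$ is even and $-\mathcal Lh-h=f$. Integrating term by term shows that $h(b)=R$. For any solution $q$ of $\mathcal Lq=-q$,
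$$\frac{d}{dt}\Big[e^{-t^2/2}(q'h-qh')\Big]=qfe^{-t^2/2}.$$
Both $q=t$ and $q=\Psi$ are solutions. Therefore
$$\int_b^\infty tfe^{-t^2/2}dt=e^{-b^2/2}\big(bh'(b)-h(b)\big),$$
$$\int_0^b\Psi fe^{-t^2/2}dt=e^{-b^2/2}\big(\Psi'(b)h(b)-\Psi(b)h'(b)\big).$$
Add $b/\Psi(b)$ times the second equation to the first. The left side becomes $I(f)-S$. On the right, $h'(b)$ cancels, and $b\Psi'(b)-\Psi(b)=e^{b^2/2}$ leaves $h(b)/\Psi(b)$. ▮

To control the negative term we stop a Brownian motion on a square-root boundary, a classical device (Breiman, 1967).

**Lemma 2** (The negative term) $u(0)\le F_0+m^{-16}V$.

*Proof.* If $B_r$ is a Brownian motion, then $v(B_r/\sqrt r,\sqrt r)=\mathbf E[f(B_1)\mid B_r]$ is a martingale. Start it at time $\rho^2>0$ from the point $x\rho$, where $|x|\le b$. Stop it when $|B_r|=b\sqrt r$ or $r=1$. The stopped value is a value of $u$ on $[0,1]$ or of $f$ on $[0,b]$. Hence $|v(x,\rho)|\le V$ whenever $|x|\le b$ and $|\rho|\le1$.

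Since $v(0,0)=f_0=u(0)$, Markov's inequality gives
$$|u(0)-v(0,2^{-m})|\le m^22^{-m}V.$$

Now start the motion at time $4^{-m}$ from the origin, and stop it when $|B_r|=\frac b2\sqrt r$ or $r=1$. To meet this boundary during $[4^{-i-1},4^{-i}]$, it must travel a distance $\frac b42^{-i}$ in time at most $4^{-i}$. This has probability at most $2e^{-b^2/32}\le2m^{-18}$, and there are $m$ such intervals. If the boundary is never met, the stopped value is at most $F_0$. So $v(0,2^{-m})\le F_0+2m^{-17}V$, and the lemma follows. ▮

**Lemma 3** (Positivity) If $f\ge0$ on $[0,b]$ and $u\ge0$ on $[0,1]$, then $I(f)\ge m^{-300}V$.

*Proof.* By Markov's inequality, $f\ge F/2$ on some subinterval of $[0,b]$ of length $m^{-2}$. Likewise $f\ge F_0/2$ on such a subinterval of $[0,b/2]$. The integral of $p$ over either interval is at least $m^{-4}/4$. Thus
$$S\ge\frac{Fe^{-b^2/2}}{8m^4}\qquad\text{and}\qquad S\ge\frac{F_0e^{-b^2/8}}{8m^4}.$$
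Average these bounds. Since $\Psi(b)\ge e^{b^2/2}/(2b^2)$ and $e^{3b^2/8}\ge m^{216}$, we get
$$\Psi(b)S\ge m^{-5}F+m^7F_0.$$

Markov's inequality also gives $\int_0^1u\ge U/(4m^2)$. Applied twice, together with $u'(0)=0$, it gives $|u(\rho)-u(0)|\le m^4U\rho^2/2$. Splitting the integral in $R$ at $\rho=m^{-7}$, and then using Lemma 2,
$$R\ \ge\ -\frac{U}{2m^3}+\int_{m^{-7}}^1u(\rho)\,d\rho-m^7u(0)\ \ge\ \frac U{8m^2}-m^7F_0-m^{-9}V.$$
By Lemma 1,
$$\Psi(b)I(f)\ge m^{-5}F+\frac U{8m^2}-m^{-9}V\ge m^{-6}V.$$
Finally, $\Psi(b)\le e^{b^2/2}\le m^{289}$. ▮

### 3.3 Choosing the components

Kane (2015) showed that inequalities like Lemma 3 lead to small designs, and Diakonikolas et al. (2025) applied this to pancakes. Nearly equal weights suffice for us, and these can be found by linear programming.

**Lemma 4** (The planar mixture) In time $\mathrm{poly}(m)$ one can compute a mixture $A$ of $K\le\mathrm{poly}(m)$ distributions $A_1,\dots,A_K$ on $\mathbb R^2$ such that:

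(a) $A$ and $\phi$ have the same moments of degree at most $m$;

(b) every weight lies in the range $(1\pm1/m)/K$;

(c) each $A_i$ is a point mass or a one-dimensional Gaussian on a line $L_i$ through the origin, with variance at most one and center of norm at most $b$, and some $A_i$ is a point mass at distance $b$ from the origin;

(d) the angle between any two of the lines has sine at least $K^{-3}$, and $A_i(\lVert y\rVert\le x)\le Kx$ for all $x>0$.

*Proof.* Let $H=m^{303}$. Let $\nu_1,\dots,\nu_{2H}$ be the following laws on $\mathbb R$: the point masses at $bi/H$ for $1\le i\le H$, and the Gaussians $N(b\rho,1-\rho^2)$ for $\rho=0,\frac1H,\dots,\frac{H-1}H$.

Suppose that $\nu_i(f)\ge0$ for every $i$. By Markov's inequality, $f+m^{-301}V$ satisfies the hypotheses of Lemma 3. Hence
$$I(f)+m^{-301}V\ge m^{-300}(1-m^{-301})V.$$
Since $\sum_i\nu_i(f)\le2HV$, it follows that
$$I(f)\ge\tfrac12m^{-300}V\ge H^{-2}\sum_i\nu_i(f).$$
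By Farkas' lemma, there are weights $\beta_i\ge H^{-2}$ with $I=\sum_i\beta_i\nu_i$ on even polynomials of degree at most $m$. Taking $f=1$ shows that they sum to one. The moments of the $\nu_i$ are rational and $I(t^{2j})=2^jj!$, so the weights can be found by solving a rational linear program of polynomial size.

Let $K_i$ be the least odd integer that is at least $\beta_iH^3$. Note that $K_i\ge H>m$. For $0\le l<K_i$, lay a copy of $\nu_i$, with weight $\beta_i/K_i$, along the direction at angle
$$\frac{2\pi l}{K_i}+\frac{\pi i}{H^8}.$$
The total number of components satisfies $H^3\le K\le H^3+4H$. Each weight lies between $H^{-3}/(1+2/H)$ and $H^{-3}$. This proves (b), and (c) is immediate.

For (a), let $q$ be a polynomial on $\mathbb R^2$ of degree at most $m$. The average of $q(t\cos\vartheta,t\sin\vartheta)$ over $K_i>m$ equally spaced angles equals its average over all angles. The latter is an even polynomial $f(t)$ of degree at most $m$. So $\mathbf E_Aq=\sum_i\beta_i\nu_i(f)=I(f)=\mathbf E_\phi q$.

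For (d), two of the angles differ by $\pi\big(r+(i-i')H^{-8}\big)$, where $r$ is a rational with denominator at most $2H^6$. If $r$ is an integer then $i\ne i'$, because $K_i$ is odd. Otherwise $r$ is at distance at least $1/(2H^6)$ from the integers, while $|i-i'|H^{-8}<2H^{-7}$. In both cases the lines meet at an angle of at least $\pi H^{-8}$, whose sine exceeds $K^{-3}$. Lastly, each point mass has norm at least $1/H$ and each Gaussian has variance at least $1/H$. So $A_i(\lVert y\rVert\le x)\le Hx$. ▮

## 4 From lattices to moments

Identify $\mathbb R^2$ with $\mathbb C$. A square lattice is then $\Lambda=\zeta\mathbb Z[i]$. It has covolume $|\zeta|^2$ and dual $\bar\zeta^{-1}\mathbb Z[i]$. Write $D(a+\Lambda)$ for the distribution on $a+\Lambda$ with masses proportional to $\phi$. Our Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$.

As is customary for CLWE, we compute with real numbers. Every output distribution is smooth at scale $\tau$, so polynomially many bits of precision suffice.

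### 4.1 Sampling from a hidden lattice

Rejection sampling on the label is due to Bruna et al. (2021), and Diakonikolas et al. (2022) mix different spacings in a related reduction. We need an exact sampler whose spacing and orientation vary continuously while the secret stays fixed.

**Lemma 5** Given $a\in\mathbb C$ and $\frac1{4d}\le|\zeta|\le\frac1{2d}$, one can convert planted samples with secret $s$ into a sample of $P_s[D(a+\zeta\mathbb Z[i])]$, in expected time $\mathrm{poly}(d)/\tau$. The same procedure converts null samples into a sample of $N(0,I_n)$.

*Proof.* We first produce a single column. Fix a frequency $\omega\in[2d,4d]$ and an offset $a_1\in\mathbb R$. Let
$$j=\lceil\omega^2\bar\tau^2/d\rceil\in[d,16d],\qquad\lambda=\frac{\omega^2\bar\tau^2}{jd}\in(1-1/j,1].$$
Take $j$ samples, and put $x'=j^{-1/2}\sum x_i$ and $z=\sum z_i \bmod 1$. Accept this pair with probability $\exp(-(\lambda^{-1}-1)\lVert x'\rVert^2/2)$. Acceptance has overall probability $\lambda^{d/2}\ge1/2$, and leaves $x'$ with law $N(0,\lambda I_d)$. Thus $x=x'/\sqrt\lambda$ is standard Gaussian, and
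$$z=\omega\bar\tau\langle s,x\rangle+\sqrt j\,\tau e\pmod1,\qquad e\sim N(0,1).$$

Let $\sigma^2=(\omega^2-j)\tau^2\ge\tau^2$, and let $e'$ be a further independent standard normal. Then $z+\sigma e'\equiv\omega y \pmod 1$, where $y=\bar\tau\langle s,x\rangle+\tau e''$ and $e''$ is a standard normal independent of $x$. So $y$ is standard normal, and
$$x\mid y\ \sim\ N(\bar\tau ys,\ I_d-\bar\tau^2ss^T).$$
Let $\varrho$ be the density of $\sigma e'\bmod1$. It is at most $1+1/\tau$. Accept $x$ with probability $\varrho(\omega a_1-z)/(1+1/\tau)$. By Bayes' rule, an accepted $x$ has its conditional law given $\omega y\equiv\omega a_1\pmod1$. Under that conditioning, $y$ is the discrete Gaussian on $a_1+\omega^{-1}\mathbb Z$. The acceptance probability is $\Omega(\tau)$, since $\omega y\bmod1$ has density at least $1/2$.

Now let $\omega=1/|\zeta|$, and let $O$ be the rotation by $\arg\zeta$. Produce two independent columns, using the two coordinates of $O^Ta$ as offsets. Multiplying the resulting matrix on the right by $O^T$ gives the required law.

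For null samples, $z$ is uniform and independent of $x$. The second rejection step then has no effect on the law of $x$, and the output is $N(0,I_n)$. ▮

### 4.2 The average lattice

We now average over lattices, in the spirit of Siegel (1945). Let $E(t)=e^{-1/t}$ for $t>0$, and $E(t)=0$ otherwise. Let $g$ be the probability density on $\mathbb C$ proportional to $E(4|\zeta|^2-1)\,E(1-|\zeta|^2)$. It is supported on $\frac12\le|\zeta|\le1$.

We use three standard facts about the Gevrey class of order two (Rodino, 1993). It contains $E$. It is closed under products and under composition with real-analytic maps. Its compactly supported members have Fourier transforms bounded by $Ce^{-c\sqrt{|\xi|}}$. Below, $C$ and $c$ are positive absolute constants.

**Lemma 6** Let $\zeta\sim g$ and $c_0=\mathbf E|\zeta|^2\geq 1/4$. Then, as measures,
$$\mathbf E\Big[|\zeta|^2\sum_{x\in\zeta\mathbb Z[i]}\delta_x\Big]=1+c_0(\delta_0-\kappa).$$
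Here $\kappa$ is a radial function with $\int\kappa=1$, and both $|\kappa(x)|$ and $|\hat\kappa(x)|$ are at most $Ce^{-c\sqrt{|x|}}$.

*Proof.* Let $f$ be a fixed Gevrey function supported in a compact annulus about the origin. The measure $\int\sum_{z\in\mathbb Z[i]\setminus0}\delta_{\zeta z}\,f(\zeta)\,d\zeta$ has density
$$\psi_f(x)=\sum_{z\ne0}|z|^{-2}f(x/z),$$
which is continuous and vanishes near the origin. The function $f^*(x)=|x|^{-2}f(1/x)$ is again Gevrey and supported in an annulus. By Poisson summation,
$$\psi_f(x)=|x|^{-2}\sum_zf^*(z/x)=\sum_z\widehat{f^*}(\bar xz).$$
The term $z=0$ equals $\int|\zeta|^{-2}f(\zeta)\,d\zeta$. For $|x|\ge1$, the other terms sum to $O(e^{-c\sqrt{|x|}})$.

First take $f=|\zeta|^2g$. The measure in the lemma is $c_0\delta_0+\psi_f$, and the term $z=0$ equals one. So $\kappa=(1-\psi_f)/c_0$ has the stated decay.

Next, by Poisson summation again, the Fourier transform of the measure in the lemma is $\delta_0+\psi_{\tilde g}$, where $\tilde g$ is the density of $1/\bar\zeta$. Hence $\hat\kappa=1-\psi_{\tilde g}/c_0$. For $f=\tilde g$ the term $z=0$ equals $c_0$, so $\hat\kappa$ has the stated decay too. Since $\psi_{\tilde g}$ vanishes near the origin, $\int\kappa=\hat\kappa(0)=1$. ▮

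### 4.3 Planting an arbitrary distribution

Let $A$ match the moments of $\phi$ through degree $m=d^6$. We would like to choose the pinned point from $A/\phi$, and we use a polynomial in place of $1/\phi$.

**Definitions** Let $\omega=2d$, $L=d^2$ and $\eta_0=c_0/(2\pi L\omega^2)\ge d^{-5}$. Let
$$W(a)=\frac1L\sum_{j=0}^{L-1}\frac{(|a|^2/2)^j}{j!},\qquad A'=WA,\qquad\phi'=W\phi,\qquad\chi=2\pi L\,\phi'.$$

Since $\mathbf E_\phi(|a|^2/2)^j=j!$, both $A'$ and $\phi'$ are probability measures. They have the same moments through degree $m-2L$. Also $\chi(a)$ is the probability that a Poisson variable of mean $|a|^2/2$ is less than $L$. Thus $0\le\chi\le1$ everywhere, and $1-\chi(a)\le e^{-cL}$ for $|a|^2\le L$.

**Lemma 7** Draw $a\sim A'$ and $\zeta\sim g$ independently, and then draw $y\sim D(a+\omega^{-1}\zeta\mathbb Z[i])$. The law of $y$ is within total variation distance $e^{-\Omega(d)}$ of $(1-\eta_0)\phi+\eta_0A$.

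*Proof.* Every nonzero vector of the dual lattice has length at least $\omega$. By Poisson summation, the covolume times the sum of $\phi$ over any coset is $1+O(e^{-\omega^2})$. Let $\kappa_\omega(x)=\omega^2\kappa(\omega x)$. By Lemma 6, rescaled, the law of $y$ is within $O(e^{-\omega^2})$ of
$$\phi\cdot\Big(1+\frac{c_0}{\omega^2}\big(A'-A'*\kappa_\omega\big)\Big)=\phi+\eta_0\,\chi A-\eta_0\,\phi\cdot2\pi L\,(A'*\kappa_\omega).$$
Three estimates finish the proof.

(a) *The measure $\chi A$ is close to $A$.* With $j=\lfloor L/4\rfloor$, moment matching gives $A(|a|^2>L)\le2^jj!/L^j\le2^{-j}$. Hence $\int(1-\chi)\,dA\le e^{-\Omega(L)}$.

(b) *The function $2\pi L\,(A'*\kappa_\omega)$ is uniformly close to $\chi*\kappa_\omega$.* Choose an even integer $q\in[m/2,\,m-2L]$. Under $\phi'$, the variable $|a|^2/2$ is a mixture of gamma variables with shapes at most $L$. So the common value of $\mathbf E|a|^q$ under $A'$ and $\phi'$ is at most $(2L+q)^{q/2}\le m^{q/2}$. By Taylor's theorem, for $|\xi|\le\sqrt m/70$,
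$$|\widehat{A'}(\xi)-\widehat{\phi'}(\xi)|\le\frac{2(2\pi|\xi|\sqrt m)^q}{q!}\le2\Big(\frac{4\pi e|\xi|}{\sqrt m}\Big)^q\le2^{1-q}.$$
Since $\sqrt m/\omega=d^2/2$, Fourier inversion gives
$$\sup|(A'-\phi')*\kappa_\omega|\le\int|\widehat{A'}-\widehat{\phi'}|(\xi)\,|\hat\kappa(\xi/\omega)|\,d\xi\le C\omega^2\big(2^{-q}+e^{-cd}\big).$$
Multiplying by $2\pi L$ leaves this $e^{-\Omega(d)}$.

(c) *The function $\chi*\kappa_\omega$ is close to one in $L^1(\phi)$.* Recall that $\int\kappa=1$. For $|y|\le\sqrt L/2$,
$$|\chi*\kappa_\omega(y)-1|\le e^{-cL}\lVert\kappa\rVert_1+\int_{|x|>\omega\sqrt L/2}|\kappa(x)|\,dx=e^{-\Omega(d)}.$$
The remaining $y$ have $\phi$-measure $e^{-L/8}$, and there the left side is at most $\lVert\kappa\rVert_1$. ▮

*Proof of Theorem 2.* With probability $1-\eta/\eta_0$, output a fresh sample of $N(0,I_n)$. Otherwise draw $a$ and $\zeta$ as in Lemma 7, and apply Lemma 5 to $a$ and $\zeta/\omega$. Cutting off the rejection steps after $\mathrm{poly}(d)/\tau$ trials adds an error of $e^{-\Omega(d)}$. ▮

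**Remark** For the mixture of Lemma 4, $A'$ consists of point masses and of one-dimensional densities of the form polynomial times Gaussian. It can be sampled in polynomial time by inverting distribution functions.

## 5 Back in high-dimensional space

### 5.1 Proof of Theorem 1

**Lemma 8** (Shape of the mixture) Suppose $|\langle s_j,s_{j'}\rangle|\le1/2$ for all $j\ne j'$, which holds with probability $1-e^{-\Omega(d)}$. Then $P$ satisfies (a)–(c) of Theorem 1.

*Proof.* Parts (a) and (c) follow from Lemma 4(b,c) and the definition of $P_s$. For (b), let $G_{ji}=P_{s_j}[A_i]$, let $e_i$ be a unit normal to $L_i$, and consider the slab
$$S_{ji}=\{X:|s_j^TXe_i|\le\sqrt\tau\}.$$

Under $G_{ji}$, the variable $s_j^TXe_i$ is $N(0,\tau^2)$. So the slab is missed with probability at most $\tau$.

Under $N(0,I_n)$, and under any $G_{j'i'}$ with $j'\ne j$, this variable is Gaussian with variance at least $3/4$. So the slab has probability at most $\sqrt\tau$.

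Under $G_{ji'}$ with $i'\ne i$, the variable is $\bar\tau\langle y,e_i\rangle+\tau Z$, where $y\sim A_{i'}$. To land in the slab, either $|\tau Z|>\sqrt\tau$ or $\lVert y\rVert\le3K^3\sqrt\tau$. By Lemma 4(d), this has probability at most $4K^4\sqrt\tau$.

Assign each point to the first slab that contains it, or to $N(0,I_n)$ if there is none. Under every component, the error is at most $5k^5\sqrt\tau\le k^{-\alpha}$. ▮

The single Gaussian component now dilutes each of the $J$ hidden copies in turn.

**Lemma 9** (Removing the dilution) The last assertion of Theorem 1 holds.

*Proof.* Let $P^{(j)}$ be obtained from $P$ by replacing each of $P_{s_1}[A],\dots,P_{s_j}[A]$ with $N(0,I_n)$. Thus $P^{(0)}=P$ and $P^{(J)}=N(0,I_n)$.

Given a CLWE source, pick $j\in\{1,\dots,J\}$ uniformly and draw $s_{j+1},\dots,s_J$. Put
$$w=\frac{1-1/d}J,\qquad w^*=\frac1d+jw,\qquad\eta=\frac w{w^*}\le d^{-5}.$$
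Generate each data point as follows. With probability $w^*$, use Theorem 2 with this $\eta$. With probability $w$ for each $j'>j$, sample $P_{s_{j'}}[A]$ directly.

Up to an error of $e^{-\Omega(d)}$ per point, a planted source produces $P^{(j-1)}$, with its secret in the role of $s_j$. A null source produces $P^{(j)}$. Run the given algorithm on these points. Its acceptance probabilities telescope over $j$, so the advantage is at least $\epsilon/J-Te^{-\Omega(d)}$. The running time is $T\cdot\mathrm{poly}(d)$, because $1/\tau\le\mathrm{poly}(d)$. ▮

### 5.2 Proof of the Corollary

Write $N$ for $N(0,I_n)$. Call an efficiently decidable set $S$ a *witness* if $P(S)-N(S)\ge1/(2k)$. Given polynomially many candidate sets, we can use $\mathrm{poly}(k)$ fresh points to compare their frequencies in the data with their frequencies under $N$. When the data come from $N$, no set has any gap. So by Theorem 1 it suffices to extract, from each kind of learner, a list that contains a witness. All computations are cut off at their promised running times.

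(i) The cell assigned to $N$ in Lemma 8 has $N$-measure $1-o(1)$ and $P$-measure $o(1)$. So an estimate $\hat P$ within $1/3$ of $P$ is at distance at least $2/3-o(1)$ from $N$. Let $S$ be the set on which its density exceeds that of $N$. Then $P(S)-N(S)\ge1/3-o(1)$.

(ii) Take a component that arises from a point mass at distance $b$. Its center $\mu$ has norm at least one, and its standard deviation in direction $\mu$ is $\tau\le k^{-2}$. If $\lVert\hat\mu-\mu\rVert\le k^{-2}$, then its standard deviation in direction $\hat\mu$ is at most $3k^{-2}$. Consider the slab of half-width $10k^{-2}$ that is centered at $\hat\mu$ and orthogonal to it. This slab holds at least $0.99$ of the component, and has $N$-measure at most $8k^{-2}$. It is a witness.

(iii) The component $N$ has weight only $1/d$. By averaging, there is some other component $G$, of weight $w$, such that the events "drawn from $G$" and "labelled $G$" have symmetric difference of probability at most $3\epsilon_1w$. The points labelled $G$ then have a law within $3\epsilon_1$ of $G$.

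Diakonikolas et al. (2016) give a polynomial-time algorithm which, from samples of any law within total variation distance $\epsilon$ of a Gaussian, returns with high probability a Gaussian within $\tilde O(\epsilon)$ of it. Apply this algorithm to each label. If $\epsilon_1$ is small enough, one of the outputs $\hat G$ is within $0.1$ of $G$.

Now $G$ puts mass $0.99$ on a slab of width $6\tau$, so $\hat G$ has standard deviation at most $3\tau$ in some direction. Take the slab extending three standard deviations to each side of the center of $\hat G$, in its thinnest direction. It has $G$-measure at least $0.89$ and $N$-measure at most $8\tau$. It is a witness.

For the last sentence of the Corollary, recall that $k\le\mathrm{poly}(d)$. Hence for any $\epsilon>0$, we have $n^{k^{\epsilon'}}\le2^{d^{\epsilon/2}}$ once $\epsilon'>0$ is small enough. ▮

**Remark** One component of $P$ is much heavier than the others. All the weights can be made $(1\pm o(1))/k$ if we settle for a $(3/d)$-disjoint mixture.

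Take $J=d^8$ and append one coordinate, which is standard normal in every $G_{ji}$. Cut $[-d,d]$ into $\lceil JK/(d-1)\rceil$ equal intervals of length $\ell$. Split the heavy component evenly into one Gaussian per interval, whose new coordinate is centered at the midpoint with variance $\ell^2/(8\ln d)$. Each of these misses its interval with probability at most $2/d$.

On $[-d,d]$, the average of their densities in the new coordinate is at least $d^{-2}$ times the standard normal density. So up to an error of $e^{-\Omega(d^2)}$, the mixture still contains a standard Gaussian part of weight $d^{-3}$. The proof of Lemma 9 now applies, with $\eta\le d^{-5}$. If CLWE is hard, the new mixture is indistinguishable from the fixed mixture in which every hidden copy is replaced by a standard Gaussian.

## 6 In future

Assuming CLWE is hard, a mixture of Gaussians can be balanced and almost perfectly classifiable, and yet look like a single Gaussian to every efficient observer. Three questions remain.

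1. Our $k$ is a very large polynomial in $d$, and we have not tried to reduce it. Does a standard assumption give the lower bound $n^{\Omega(k)}$ for balanced, disjoint mixtures?

2. Many of our components are disjoint because they are thin in different directions. What happens if every pair is required to be separated by a hyperplane?

3. Theorem 2 needs polynomially many matching moments. The statistical query bounds for Euclidean-separated mixtures (Diakonikolas et al., 2023) use only $O(\log k)$ of them. Can those bounds also be derived from lattice problems?

## Literature cited

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.K. & Steurer, D. (2024) Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Arora, S. & Kannan, R. (2001) Learning mixtures of arbitrary Gaussians. *STOC*.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D.M., Kothari, P.K. & Vempala, S. (2022) Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*.

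Belkin, M. & Sinha, K. (2010) Polynomial learning of distribution families. *FOCS*.

Breiman, L. (1967) First exit times from a square root boundary. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*.

Bruna, J., Regev, O., Song, M.J. & Tang, Y. (2021) Continuous LWE. *STOC*.

Buhai, R.-D. & Steurer, D. (2023) Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. *COLT*.

Chen, S. & Kalavasis, A. (2026) Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

Dasgupta, S. (1999) Learning mixtures of Gaussians, Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A. & Stewart, A. (2016) Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I., Kane, D.M., Karmalkar, S., Lee, J.C.H. & Pittas, T. (2025) On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251.

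Diakonikolas, I., Kane, D.M., Manurangsi, P. & Ren, L. (2022) Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kane, D.M., Pittas, T. & Zarifis, N. (2023) SQ lower bounds for learning mixtures of separated and bounded covariance Gaussians. *COLT*.

Diakonikolas, I., Kane, D.M. & Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Gupte, A., Vafa, N. & Vaikuntanathan, V. (2022) Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.

Kane, D.M. (2015) Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the AMS*, **367**.

Liu, A. & Li, J. (2022) Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Moitra, A. & Valiant, G. (2010) Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.

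Rodino, L. (1993) *Linear Partial Differential Operators in Gevrey Spaces.* World Scientific.

Siegel, C.L. (1945) A mean value theorem in geometry of numbers. *Annals of Mathematics*, **46**:340-347.

Vempala, S. & Wang, G. (2004) A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, **68**:841-860.
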